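\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\cmds}{\mathrm{cmds}}
\newcommand{\edm}{\mathrm{EDM}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Where does the error formula for classical\\ multidimensional scaling come from?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classical multidimensional scaling (cMDS) replaces a matrix $D$ of squared dissimilarities by a Euclidean distance matrix $D_{\cmds}$. Sonthalia, Van Buskirk, Raichel, and Gilbert found an exact three-term formula for $\|D-D_{\cmds}\|_F^2$, which explains why the error can grow with the embedding dimension.

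We give a short, self-contained proof of their formula for every real symmetric $D$ with zero diagonal and every embedding dimension. The matrix $D-D_{\cmds}$ is the symmetric part of a matrix $M$ whose norm and eigenvalues can be read off by inspection. The formula is the average of $\|M\|_F^2$ and $\tr(M^2)$.
\end{abstract}

\section{Introduction}

Multidimensional scaling looks for points in Euclidean space whose distances reproduce given dissimilarities. Let $D$ be a real symmetric $n\times n$ matrix that is hollow, meaning that its diagonal is zero. Let $\one$ be the all-ones vector and $V=I-\frac1n\one\one^T$. The classical method of \citet{torgerson} chooses an embedding $X_{\cmds}$ by solving the STRAIN problem
\begin{equation}\label{eq:strain}
  \min_{X\in\R^{r\times n}}\|X^TX-B\|_F^2,\qquad B:=-\tfrac12VDV.
\end{equation}
Write $\edm(X)$ for the matrix of squared distances between the columns of $X$, and let $D_{\cmds}=\edm(X_{\cmds})$. The fit to the dissimilarities themselves is measured by the SSTRESS error $\|D-D_{\cmds}\|_F^2$.

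The main theorem of \citet{sonthalia}, restated below as Theorem~\ref{thm:main}, expresses this error through the eigenpairs that cMDS discards. Their proof conjugates the error matrix by a Householder reflector and treats three blocks separately. It uses five lemmas, together with a formula of \citet{hayden} for the border that makes a matrix hollow. \citet{deng} extend the theorem to other selections of eigenvalues, by an approach they describe as similar.

Another line of work compares the two objectives through Gram matrices. \citet{bailey} relate SSTRESS to a least squares problem with extra weight on the diagonal, and \citet{tsang} use a trace computation in showing that it is suboptimal to keep all positive eigenvalues. For centered $X$ and the residual $R=B-X^TX$, the survey of \citet[Equation 2.4]{zeng} records the identity
\begin{equation}\label{eq:known}
  \|D-\edm(X)\|_F^2=4\|R\|_F^2+2n\|\diag R\|^2+2(\tr R)^2 .
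\end{equation}
Proving Equation~\ref{eq:known} and then rewriting each term spectrally is the shortest route to Theorem~\ref{thm:main} that we can assemble from earlier work. Our proof does not use this identity. We compare the two arguments in Section~\ref{sec:theory}.

\medskip\noindent
\textbf{Contributions.} The theorem is due to \citet{sonthalia}. What we add is the following.
\begin{enumerate}
  \item We write $D-D_{\cmds}$ as the symmetric part of a hollow matrix $M$, and we prove the theorem by applying $M$ to one orthonormal basis. Only the spectral theorem and basic properties of the trace and the Frobenius norm are assumed.
  \item We identify what the terms measure. The first two together are the sum of the squared eigenvalues of $M$. The third is the squared norm of its skew-symmetric part.
\end{enumerate}

\section{Preliminaries and Background}\label{sec:prelim}

This section unpacks the definitions in which the theorem is stated. We take $n\ge2$ and $r\ge1$, and we write $e_1,\dots,e_n$ for the standard basis of $\R^n$. The index $k$ always lies in $\{1,\dots,n-1\}$.

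\medskip\noindent
\textbf{The basis $S$.} Let $Q=I-2vv^T/v^Tv$ with $v=\one+\sqrt n\,e_n$, and let $\hat D$ be the leading $(n-1)\times(n-1)$ block of $QDQ$. Let $\lambda_1\le\dots\le\lambda_{n-1}$ be the eigenvalues of $\hat D$, let $U$ be an orthogonal matrix of corresponding eigenvectors, and set
\[
  S=Q\begin{bmatrix}U&0\\0&1\end{bmatrix}.
\]
The columns $s_1,\dots,s_n$ of $S$ are orthonormal. Since $v^Tv=2\sqrt n\,v^Te_n$, the last one is $s_n=Qe_n=-\one/\sqrt n$. The leading block of $S^TDS$ is $U^T\hat DU$. Hence $s_1,\dots,s_{n-1}$ is an orthonormal basis of $\one^\perp$ with
\begin{equation}\label{eq:basis}
  s_k^TDs_l=\lambda_k\delta_{kl}\qquad(k,l<n).
\end{equation}

\noindent
\textbf{cMDS algorithm.} The algorithm keeps the $r$ largest positive eigenvalues of $B$, or all of them if there are fewer than $r$. Each kept eigenvalue $\mu$, with unit eigenvector $s$, contributes a row $\sqrt\mu\,s^T$ to $X_{\cmds}$. Any remaining rows are zero. As $V=\sum_ks_ks_k^T$, Equation~\ref{eq:basis} gives $B=\sum_k(-\lambda_k/2)s_ks_k^T$. Therefore
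\begin{equation}\label{eq:output}
  (D_{\cmds})_{ij}=-\frac12\sum_{k\le r,\ \lambda_k\le0}\lambda_k(S_{ik}-S_{jk})^2 .
\end{equation}
When eigenvalues are tied, the output can depend on the choice of eigenvectors, and the same $U$ is used for $D_{\cmds}$ and for $S$.

One may instead define cMDS by Problem~\ref{eq:strain}. The two definitions agree by the following classical fact \citep{eckart,mardia}. It plays no other role here, and we prove it in the appendix for completeness.

\begin{prop}\label{prop:strain}
The matrices $\edm(X)$, as $X$ ranges over the solutions of Problem~\ref{eq:strain}, are exactly the matrices in Equation~\ref{eq:output}, as $U$ ranges over its possible choices.
\end{prop}

\section{Theoretical Results}\label{sec:theory}

The boldface vector $\blam\in\R^n$ lists the discarded eigenvalues. That is, $\blam_k=\lambda_k$ if $\lambda_k>0$ or $k>r$, and all other entries, including $\blam_n$, are zero. With $\circ$ denoting the entrywise product, let
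\[
  d=(S\circ S)\blam,\qquad
  C_1=\sum_k\blam_k^2,\qquad
  C_2=-\sum_k\blam_k,\qquad
  C_3=\frac{n\|d\|^2-C_2^2}{2}.
\]

\begin{thm}[\citealp{sonthalia}]\label{thm:main}
For every real symmetric hollow $D$ and every $r$,
\[
  \|D_{\cmds}-D\|_F^2=C_1+C_2^2+C_3 .
\]
\end{thm}

The proof gives up symmetry in exchange for an explicit spectrum. Define
\begin{equation}\label{eq:M}
  M:=\sum_k\blam_ks_ks_k^T-d\one^T,
  \qquad\text{that is,}\qquad
  M_{ij}=\sum_k\blam_kS_{ik}(S_{jk}-S_{ik}).
\end{equation}
The theorem follows in one line from the next two lemmas. All proofs are in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:sym}
$D-D_{\cmds}=\frac12(M+M^T)$.
\end{lemma}

\begin{lemma}\label{lem:spec}
$\|M\|_F^2=C_1+n\|d\|^2$ and $\tr(M^2)=C_1+C_2^2$.
\end{lemma}

Lemma~\ref{lem:sym} rests on the classical expansion of $D_{ij}$ in principal coordinates, for which see \citet{gower} and \citet[Section 4]{mardiariley}. Splitting a squared distance into two asymmetric halves is familiar from random walks, where a commute time is the sum of two hitting times \citep{lovasz}. We have not seen the spectrum of such a half used to compute the cMDS error.

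\medskip\noindent
\textbf{The three terms.} The proof of Lemma~\ref{lem:spec} shows that the eigenvalues of $M$ are $\blam_1,\dots,\blam_{n-1}$ and $C_2$. So $C_2$, the quantity that \citet{sonthalia} single out as the cause of the growing error, is the one extra eigenvalue forced by the zero diagonal. For the last term, Lemma~\ref{lem:spec} and $M_{ij}-M_{ji}=d_j-d_i$ give
\[
  C_3=\tfrac12\|M\|_F^2-\tfrac12\tr(M^2)
     =\bigl\|\tfrac12(M-M^T)\bigr\|_F^2
     =\frac14\sum_{i,j}(d_i-d_j)^2 .
\]
This recovers the inequality $C_3\ge0$ noted by \citet{deng}. Equality holds exactly when $d$ is constant.

\medskip\noindent
\textbf{Other selections of eigenvalues.} The proof does not depend on which eigenvalues are kept. For arbitrary reals $t_k$, it applies unchanged with $(D_{\cmds})_{ij}$ replaced by $-\frac12\sum_kt_k(S_{ik}-S_{jk})^2$ and with $\blam_k=\lambda_k-t_k$. This is the kind of extension treated by \citet{deng}, whose eigenvalues are ours multiplied by $-\frac12$.

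\medskip\noindent
\textbf{Comparison with earlier arguments.} Relative to the original proof, we need no block decomposition of the error, no Gram matrix of the embedding, and no formula for the border of a hollow matrix. The reflector $Q$ appears only because the statement defines $S$ through it.

The route through Equation~\ref{eq:known}, written out in full, has four steps:
\begin{enumerate}
  \item Invert the double centering to write the error entries as $R_{ii}+R_{jj}-2R_{ij}$.
  \item Check that $R$ has zero row and column sums.
  \item Square the entries and evaluate the six resulting double sums, two of which vanish.
  \item Convert the norm, trace, and diagonal of $R$ into spectral data.
\end{enumerate}
Lemma~\ref{lem:sym} takes the place of the first step. Lemma~\ref{lem:spec} replaces the other three by the single computation $Ms_k=\blam_ks_k$, $Ms_n=\sqrt n\,d$, so no sum over pairs of points has to be evaluated. Since that route is itself elementary, the saving over it is smaller than the saving over the original proof.

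\section{Example}

We illustrate the argument on the four-point input of \citet[Example 2.1]{zeng}. It has $D_{14}=D_{41}=9$, and all other off-diagonal entries equal $1$. Here $(\lambda_1,\lambda_2,\lambda_3)=(-9,-1,3)$, with
\[
  s_1=\tfrac1{\sqrt2}(1,0,0,-1)^T,\qquad
  s_2=\tfrac1{\sqrt2}(0,1,-1,0)^T,\qquad
  s_3=\tfrac12(1,-1,-1,1)^T .
\]
For $r=1$, cMDS places the points at $\frac32,0,0,-\frac32$, and
\[
  D-D_{\cmds}=\frac14\begin{bmatrix}0&-5&-5&0\\-5&0&4&-5\\-5&4&0&-5\\0&-5&-5&0\end{bmatrix},
  \qquad
  M=\frac12\begin{bmatrix}0&-3&-3&0\\-2&0&2&-2\\-2&2&0&-2\\0&-3&-3&0\end{bmatrix}.
\]
The eigenvalues of $M$ are $0,-1,3,-2$. The error is $29/2$, which is the average of $\tr(M^2)=14$ and $\|M\|_F^2=15$. For $r=2$ the eigenvalues become $0,0,3,-3$ and $M$ is symmetric, so the error rises to $18$.

\begin{thebibliography}{99}

\bibitem[Bailey and Gower(1990)]{bailey}
R.~A. Bailey and J.~C. Gower. Approximating a symmetric matrix. \emph{Psychometrika}, 55:665--675, 1990.

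\bibitem[Deng et~al.(2024)]{deng}
C.~Deng, J.~Gao, K.~Lu, F.~Luo, H.~Sun, and C.~Xin. Neuc-MDS: Non-Euclidean multidimensional scaling through bilinear forms. arXiv:2411.10889, 2024.

\bibitem[Eckart and Young(1936)]{eckart}
C.~Eckart and G.~Young. The approximation of one matrix by another of lower rank. \emph{Psychometrika}, 1:211--218, 1936.

\bibitem[Gower(1966)]{gower}
J.~C. Gower. Some distance properties of latent root and vector methods used in multivariate analysis. \emph{Biometrika}, 53:325--338, 1966.

\bibitem[Hayden and Wells(1988)]{hayden}
T.~L. Hayden and J.~Wells. Approximation by matrices positive semidefinite on a subspace. \emph{Linear Algebra and its Applications}, 109:115--130, 1988.

\bibitem[Lov\'asz(1993)]{lovasz}
L.~Lov\'asz. Random walks on graphs: A survey. In \emph{Combinatorics, Paul Erd\H{o}s is Eighty}, volume~2, 1993.

\bibitem[Mardia(1978)]{mardia}
K.~V. Mardia. Some properties of classical multi-dimensional scaling. \emph{Communications in Statistics, Theory and Methods}, 7:1233--1241, 1978.

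\bibitem[Mardia and Riley(2021)]{mardiariley}
K.~V. Mardia and A.~D. Riley. The classical multidimensional scaling revisited. arXiv:2112.14503, 2021.

\bibitem[Sonthalia et~al.(2021)]{sonthalia}
R.~Sonthalia, G.~Van Buskirk, B.~Raichel, and A.~C. Gilbert. How can classical multidimensional scaling go wrong? In \emph{Advances in Neural Information Processing Systems}, 2021. arXiv:2110.11430.

\bibitem[Torgerson(1952)]{torgerson}
W.~S. Torgerson. Multidimensional scaling: I. Theory and method. \emph{Psychometrika}, 17:401--419, 1952.

\bibitem[Tsang and Pereira(2014)]{tsang}
J.~Tsang and R.~Pereira. Taking all positive eigenvectors is suboptimal in classical multidimensional scaling. arXiv:1402.2703, 2014.

\bibitem[Zeng et~al.(2026)]{zeng}
Y.~Zeng, A.~G. Zhang, H.~Chen, and Q.~Sun. Classical multidimensional scaling with noisy data. arXiv:2612.26802, 2026.

\end{thebibliography}

\appendix

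\section{Proofs}\label{app:proofs}

\noindent\textbf{Theorem~\ref{thm:main}.}
\emph{For every real symmetric hollow $D$ and every $r$, $\|D_{\cmds}-D\|_F^2=C_1+C_2^2+C_3$.}

\begin{proof}
By Lemma~\ref{lem:sym} and then Lemma~\ref{lem:spec},
\[
  \|D_{\cmds}-D\|_F^2=\tfrac14\tr\bigl((M+M^T)^2\bigr)
  =\frac{\|M\|_F^2+\tr(M^2)}2
  =C_1+\frac{n\|d\|^2+C_2^2}{2}
  =C_1+C_2^2+C_3. \qedhere
\]
\end{proof}

\noindent\textbf{Lemma~\ref{lem:sym}.}
\emph{$D-D_{\cmds}=\frac12(M+M^T)$.}

\begin{proof}
The vector $e_i-e_j$ lies in $\one^\perp$, so it equals $\sum_k(S_{ik}-S_{jk})s_k$. As $D$ is symmetric and hollow, Equation~\ref{eq:basis} gives
\[
  D_{ij}=-\tfrac12(e_i-e_j)^TD(e_i-e_j)=-\frac12\sum_k\lambda_k(S_{ik}-S_{jk})^2 .
\]
Subtracting Equation~\ref{eq:output} leaves $-\frac12\sum_k\blam_k(S_{ik}-S_{jk})^2$, which is $\frac12(M_{ij}+M_{ji})$ by Equation~\ref{eq:M}.
\end{proof}

\noindent\textbf{Lemma~\ref{lem:spec}.}
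\emph{$\|M\|_F^2=C_1+n\|d\|^2$ and $\tr(M^2)=C_1+C_2^2$.}

\begin{proof}
The basis $s_1,\dots,s_n$ is orthonormal and $\one=-\sqrt n\,s_n$, so Equation~\ref{eq:M} gives
\[
  Ms_k=\blam_ks_k\quad(k<n),\qquad Ms_n=\sqrt n\,d .
\]
Adding the squared lengths of these $n$ vectors proves the first formula. The same display shows that $M$ is triangular in this basis, with $\blam_1,\dots,\blam_{n-1}$ as its first $n-1$ eigenvalues. Every $M_{ii}$ is zero, so $\tr M=0$ and the last eigenvalue is $-\sum_k\blam_k=C_2$. Adding the squared eigenvalues proves the second formula.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. We end with the standard argument that the two definitions of cMDS agree.

\medskip
\noindent\textbf{Proposition~\ref{prop:strain}.}
\emph{The matrices $\edm(X)$, as $X$ ranges over the solutions of Problem~\ref{eq:strain}, are exactly the matrices in Equation~\ref{eq:output}, as $U$ ranges over its possible choices.}

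\begin{proof}
The objective is continuous and tends to infinity with $\|X\|_F$, so it has a minimizer. Let $X$ be any minimizer. Multiplying $X$ on the left by an orthogonal matrix changes neither $X^TX$ nor $\edm(X)$, so we may assume that $XX^T$ is diagonal. The gradient $4X(X^TX-B)$ vanishes, and so each row $x^T$ of $X$ satisfies $Bx=\|x\|^2x$. The nonzero rows are thus orthogonal eigenvectors of $B$ with positive eigenvalues, and they lie in $\one^\perp$ because $B\one=0$. Normalize them and extend them to an orthonormal eigenbasis $s_1,\dots,s_{n-1}$ of $B$ on $\one^\perp$. Order this basis so that the eigenvalues $\mu_k$ are nonincreasing, with the rows of $X$ first among ties.

For a set $K$ of at most $r$ indices with $\mu_k>0$, the embedding whose nonzero rows are $\sqrt{\mu_k}\,s_k^T$, $k\in K$, has objective value $\|B\|_F^2-\sum_{k\in K}\mu_k^2$. The matrix $X$ is of this form, so minimality and our ordering force its index set to be $\{k\le r:\mu_k>0\}$.

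Since $Q$ maps $\one^\perp$ onto $e_n^\perp$, we can write $Qs_k=(u_k^T,0)^T$. The matrix $U=[u_1\ \cdots\ u_{n-1}]$ is orthogonal, and $u_k^T\hat Du_l=s_k^TDs_l=-2\mu_k\delta_{kl}$. So $U$ is a valid choice in Section~\ref{sec:prelim}, with $\lambda_k=-2\mu_k$, and $\edm(X)$ is given by Equation~\ref{eq:output}. Conversely, the objective value of the algorithm's output depends only on the eigenvalues, so every choice of $U$ gives a minimizer.
\end{proof}

\end{document}
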